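# A Short Proof of the Yu–Bertsekas Error Bounds for Projected Linear Equations

Claude

*Autonomous unpublished manuscript*

Yu and Bertsekas bounded the error of a projected linear fixed point equation in terms of the spectral radii of two low-dimensional matrices. We prove both bounds, with their exact norm identities and under the original hypotheses, by one short argument. In a suitable basis of the approximation subspace, each of the two matrices is a quotient of Gram matrices, and exchanging two maximizations identifies its spectral radius. The argument needs no formula for the projected solution, no transfer of eigenvalues between matrices of different sizes, and no theorem on oblique projections.

*Key words*: projected linear equations; error bounds; temporal difference methods; Galerkin methods; Rayleigh quotient

## 1. Introduction.

Let $A$ be a real $n\times n$ matrix, let $b\in\Re^n$, and let $S\subset\Re^n$ be a subspace of dimension $k\ge1$. Given positive weights $\xi_1,\dots,\xi_n$, let $\Pi$ be the orthogonal projection on $S$ for the norm $\|x\|_\xi=(\sum_i\xi_ix_i^2)^{1/2}$. We compare the equations

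$$x=Ax+b,\qquad x=\Pi(Ax+b).\tag{1}$$

There are two standing hypotheses: the first equation has a solution $x^*$, not necessarily unique, and $I-\Pi A$ is invertible. The second equation then has a unique solution $\bar x$. This is the approximation to $x^*$ computed by Galerkin and temporal difference methods.

When $\alpha=\|\Pi A\|_\xi<1$, there is the classical estimate

$$\|x^*-\bar x\|_\xi\le\frac{1}{\sqrt{1-\alpha^2}}\,\|x^*-\Pi x^*\|_\xi\tag{2}$$

(see Tsitsiklis and Van Roy [10]). The main theorem of Yu and Bertsekas [11, Theorem 2.2] removes the contraction assumption and gives the best constant independent of $b$, in terms of a $k\times k$ matrix. A companion result [11, Theorem 2.1] gives a weaker constant that is easier to estimate.

Scherrer [7] shortened the derivation of the sharp constant by viewing $\bar x$ as an oblique projection of $x^*$; see also Yu, Mahmood, and Sutton [12, Appendix B]. His proof keeps one of the two technical lemmas of [11] and also invokes a theorem on the norms of oblique projections. Mou, Pananjady, and Wainwright [6] and Amortila, Jiang, and Szepesvári [1] studied the statistical optimality of relaxed forms of the constant. In numerical analysis, Tantardini and Veeser [9] expressed the best constant of a Petrov–Galerkin method as a supremum of ratios of dual norms, and Carstensen [4] gave a direct proof of their formula.

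Our contribution is a simpler proof of the two theorems of [11] as stated there. It applies two old ideas from the Galerkin literature directly to the bias $\Pi x^*-\bar x$. One is to compute a norm by testing against a subspace, as in the inf-sup analysis of Babuška [2] and in [9]. The other is to choose a basis that symmetrizes the equation, as Barrett and Morton [3] and Demkowicz and Gopalakrishnan [5] do for test functions.

Section 2 contains the theorems, the proof, and a comparison with earlier proofs. In §3 we use the same argument to exhibit a worst-case $b$ and to recover Scherrer's more general bound.

## 2. Main results.

We keep the notation of [11]. A prime denotes transposition, $\sigma(\cdot)$ is the spectral radius, and $\Xi=\operatorname{diag}(\xi)$. Fix a basis of $S$, arranged as the columns of an $n\times k$ matrix $\Phi$, and put

$$B=\Phi'\Xi\Phi,\qquad M=\Phi'\Xi A\Phi,\qquad R=\Phi'\Xi A\Xi^{-1}A'\Xi\Phi,\qquad F=(I-B^{-1}M)^{-1}.\tag{3}$$

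Thus $\Pi=\Phi B^{-1}\Phi'\Xi$. The existence of $F$ is part of what we prove.

**Theorem 2.1** (Yu and Bertsekas [11]). *The matrix $G_1=B^{-1}F'BF$ satisfies $\sigma(G_1)=\|(I-\Pi A)^{-1}\Pi\|_\xi^2$. In particular, $\sigma(G_1)$ does not depend on the basis $\Phi$. Moreover,*

$$\|x^*-\bar x\|_\xi\le\sqrt{1+\sigma(G_1)\|\Pi A\|_\xi^2}\;\|x^*-\Pi x^*\|_\xi.\tag{4}$$

**Theorem 2.2** (Yu and Bertsekas [11]). *The matrix $G_2=B^{-1}F'BFB^{-1}(R-MB^{-1}M')$ satisfies $\sigma(G_2)=\|(I-\Pi A)^{-1}\Pi A(I-\Pi)\|_\xi^2$. In particular, $\sigma(G_2)$ does not depend on the basis $\Phi$. Moreover,*

$$\|x^*-\bar x\|_\xi\le\sqrt{1+\sigma(G_2)}\;\|x^*-\Pi x^*\|_\xi.\tag{5}$$

Both norm identities concern an operator with values in $S$, and the length of a vector in $S$ can be found from its inner products with any basis of $S$. We choose the basis for which taking these inner products cancels the factor $(I-\Pi A)^{-1}$.

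### 2.1. Proofs of theorems.

Besides the Pythagorean theorem and the Cauchy–Schwarz inequality with its equality case, we use only Rayleigh's principle. It states that if $N$ and $Q$ are symmetric $k\times k$ matrices, with $N$ positive definite and $Q$ positive semidefinite, then $N^{-1}Q$ has real nonnegative eigenvalues and

$$\max_{r\ne0}\frac{r'Qr}{r'Nr}=\sigma(N^{-1}Q).\tag{6}$$

(The matrix $N^{-1}Q$ is self-adjoint and positive semidefinite for the inner product $r'Ns$. Expanding $r$ in an orthonormal eigenbasis gives (6).)

We may assume that $\Xi=I$. Indeed, multiply $x^*,\bar x,b,\Phi$ on the left by $\Xi^{1/2}$, and replace $A$ and $\Pi$ by $\Xi^{1/2}A\Xi^{-1/2}$ and $\Xi^{1/2}\Pi\Xi^{-1/2}$. This preserves the equations (1) and the matrices $B,M,R$, and turns $\|\cdot\|_\xi$ into the standard norm $\|\cdot\|$. We then have $\Pi=\Pi'=\Phi B^{-1}\Phi'$ and $\Phi'\Pi=\Phi'$.

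**Proof of Theorems 2.1 and 2.2.** Let $K=B-M=\Phi'(I-A)\Phi$. Since $(I-\Pi A)\Phi=\Phi B^{-1}K$ has rank $k$, the matrix $K$ is invertible. Hence $F=K^{-1}B$ exists, and the columns of

$$U=\Pi(I-A')\Phi=\Phi B^{-1}K'\tag{7}$$

form a basis of $S$, with $(U'U)^{-1}=(KB^{-1}K')^{-1}=B^{-1}F'BFB^{-1}$.

For an $n\times n$ matrix $C$, put $T=(I-\Pi A)^{-1}\Pi C$ and $V=C'\Phi$. The equation $T=\Pi(AT+C)$ gives $\Pi T=T$ and, on multiplication by $\Phi'$,

$$U'T=\Phi'(I-A)T=V'.\tag{8}$$

Every $Tz$ lies in $S$, and $Ur$ ranges over $S$. Applying Cauchy–Schwarz once in $r$ and once in $z$, and then (6), we obtain

$$\|T\|^2=\max_{\|z\|=1}\,\max_{r\ne0}\frac{(r'U'Tz)^2}{\|Ur\|^2}
=\max_{r\ne0}\,\max_{\|z\|=1}\frac{(r'V'z)^2}{\|Ur\|^2}
=\max_{r\ne0}\frac{\|Vr\|^2}{\|Ur\|^2}
=\sigma\big((U'U)^{-1}V'V\big).\tag{9}$$

For $C=I$ we have $V'V=B$, so the last matrix is $G_1$. For $C=A(I-\Pi)$ we have $V'V=\Phi'A(I-\Pi)A'\Phi=R-MB^{-1}M'$, so it is $G_2$. This proves both norm identities.

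Now split $x^*-\bar x$ into the orthogonal parts $y=x^*-\Pi x^*$ and $p=\Pi x^*-\bar x$. By (1),

$$p=\Pi A(p+y).\tag{10}$$

Thus $p=(I-\Pi A)^{-1}\Pi\,(\Pi Ay)=(I-\Pi A)^{-1}\Pi A(I-\Pi)\,y$. The norm identities bound $\|p\|^2$ by $\sigma(G_1)\|\Pi A\|^2\|y\|^2$ and by $\sigma(G_2)\|y\|^2$, respectively. Adding $\|y\|^2$ gives (4) and (5). □

### 2.2. Comparison of proofs.

The orthogonal splitting in the last paragraph is standard and is also used in [11]. The work in the theorems lies in passing from an $n$-dimensional operator norm to $G_1$ or $G_2$, and this is where the proofs differ.

**2.2.1. On the proofs of Yu and Bertsekas and of Scherrer.** These proofs draw on three ingredients:

- (a) An explicit factorization of the solution operator through $\Re^k$ ([11, Lemma 2.1] or [7, Proposition 2]).
- (b) The formula $\|HD\|_\xi^2=\sigma\big((H'\Xi H)(D\Xi^{-1}D')\big)$ for a product of rectangular matrices. It is proved in [11, Lemma 2.2] by carrying eigenvectors back and forth between an $n\times n$ and a $k\times k$ matrix.
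- (c) Kato's identity $\|I-P\|_\xi=\|P\|_\xi$ for idempotent $P\ne0,I$ (see Szyld [8]).

The original proof uses (a) and (b), followed by a separate calculation for each theorem. Scherrer's proof uses (a) and quotes (b) and (c). It also ends with a different $k\times k$ matrix, which must still be related to $G_2$ to obtain Theorem 2.2 as stated.

The proof in §2.1 uses none of the three. Equation (8) is read off the equation defining $T$, without solving it. The dimension drops from $n$ to $k$ when $z$ is maximized out in (9), so no $n$-dimensional eigenvalue problem arises. The matrices $G_1$ and $G_2$ appear with their factors already in the stated order, so no similarity transformation is needed either. The one spectral fact we use, Rayleigh's principle, is also needed for (b), in the form $\|E\|^2=\sigma(E'E)$.

**2.2.2. On the Tantardini–Veeser formula.** For the equations (1) with $\Xi=I$, the formula of [9, Theorem 2.1] for the best constant reads

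$$\max_{u\in S,\ u\ne0}\frac{\|(I-A')u\|}{\|\Pi(I-A')u\|}.\tag{11}$$

With $C=A(I-\Pi)$ we have the orthogonal decomposition $(I-A')\Phi r=Ur-Vr$, so by (9) the square of (11) is $1+\sigma(G_2)$. The variational description of the sharp constant is therefore known. Carstensen [4] has also obtained it without a direct appeal to (c), and we claim priority for neither point.

A proof of Theorem 2.2 starting from (11) would still require our computation of $U'U$ and $V'V$. In place of (8) and (9), it would need a proof of (11) and an argument relating the best constant to the operator norm in the theorem. It would also leave the identity for $G_1$ to be proved separately.

## 3. Related results.

The proof of the theorems does not depend on this section. We show here that the further conclusions of the earlier proofs are also available from ours.

### 3.1. Tightness and the contraction case.

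The next result is [11, Proposition 2.1 and Remark 2.3]. Equation (8) lets us build the worst case from a $k$-dimensional eigenvector. The second assertion is then deduced as in [11].

**Proposition 3.1.** *If $\sigma(G_2)=0$, then (5) is always an equality. Otherwise, it is an equality for some $b$ and some solution $x^*\notin S$. If $\alpha=\|\Pi A\|_\xi<1$, then $1+\sigma(G_2)\le1/(1-\alpha^2)$, so (5) implies (2).*

**Proof.** Assume $\Xi=I$, take $C=A(I-\Pi)$ in §2.1, and let $\lambda=\sigma(G_2)$. If $\lambda=0$, then $T=0$ and $\bar x=\Pi x^*$, and the assertions are immediate.

If $\lambda>0$, choose a real $r\ne0$ with $G_2r=\lambda r$, that is, $V'Vr=\lambda U'Ur$. Put $x^*=Vr$ and $b=(I-A)x^*$. Since $\Pi V=0$, we have $y=Vr$ and $\|y\|^2=\lambda\|Ur\|^2>0$. By (8), the vector $p=Ty$ satisfies $U'p=V'Vr=\lambda U'Ur$. Hence $p-\lambda Ur$ lies in $S$ and is orthogonal to $S$, so it vanishes. Thus $\|p\|^2=\lambda\|y\|^2$, which is equality in (5).

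For this $b$, Equation (10) gives $\|p\|^2\le\alpha^2(\|p\|^2+\|y\|^2)$. Therefore $\lambda\le\alpha^2(1+\lambda)$, which yields the last assertion. □

### 3.2. Error bound for other approximation methods.

The chain (9) uses only three facts: the columns of $U$ form a basis of $S$, the range of $T$ lies in $S$, and $U'T=V'$. It therefore also gives Scherrer's bound [7, Proposition 3].

**Proposition 3.2.** *Let $W$ be an $n\times k$ matrix for which $E=(W'\Phi)^{-1}$ exists, and let $\hat x\in S$ satisfy $W'(x^*-\hat x)=0$. Put $G=BE(W'\Xi^{-1}W)E'-I$. Then $1+\sigma(G)=\sigma(I+G)$, and*

$$\|x^*-\hat x\|_\xi\le\sqrt{1+\sigma(G)}\;\|x^*-\Pi x^*\|_\xi.$$

**Proof.** Rescale as in §2.1, also replacing $\hat x$ by $\Xi^{1/2}\hat x$ and $W$ by $\Xi^{-1/2}W$, so that $\Xi=I$. Let $Z=WE'$, so that $Z'\Phi=I$, and put

$$U=\Pi Z=\Phi B^{-1},\qquad V=(\Pi-I)Z,\qquad T=\Pi-\Phi Z'.$$

Then $U'T=U'-Z'=V'$, $U'U=B^{-1}$, and $V'V=Z'Z-B^{-1}$. Hence $(U'U)^{-1}V'V=G$. Its eigenvalues are nonnegative, so $1+\sigma(G)=\sigma(I+G)$, and (9) gives $\|T\|^2=\sigma(G)$.

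Since $\hat x=\Phi Z'\hat x=\Phi Z'x^*$ and $T$ vanishes on $S$, we have $\Pi x^*-\hat x=Tx^*=T(x^*-\Pi x^*)$. The Pythagorean theorem finishes the proof. □

**Remark 3.1.** Suppose that $L=I-A$ is invertible and take $W=L'\Xi L\Phi$. The condition on $\hat x$ is then the normal equation for minimizing $\|x-Ax-b\|_\xi$ over $S$, and $G$ is exactly the matrix $\tilde G$ in the bound of [11, Proposition 3.3].

## 4. Conclusion.

In the basis (7), both matrices of Yu and Bertsekas have the form $(U'U)^{-1}V'V$, and the corresponding operators satisfy $U'T=V'$. Their two theorems then follow from Cauchy–Schwarz, Rayleigh's principle, and the Pythagorean theorem. The same relation yields a worst-case right-hand side and, with another choice of $U$, the bounds for equation error minimization and general oblique projection methods.
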